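\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{{\cal H}}
\newcommand{\cI}{{\cal I}}
\newcommand{\cW}{{\cal W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}[1]{\medskip\noindent\textsc{#1.}}

\begin{document}

\title{Counting the self-consistent sets of Gaussian and elliptical distributions with well separated eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A set of $k$ points is self-consistent for a random element if each point is the mean of the element over its domain of attraction. For a centred elliptical element of a separable Hilbert space, such a set is known to span a subspace generated by at most $k-1$ eigenfunctions of the covariance operator. We ask how many self-consistent sets each of these subspaces carries. For a Gaussian element, we prove that the span of $d$ eigenfunctions contains exactly $d^{k-1}$ self-consistent sets of $k$ points, provided that the consecutive ratios of their eigenvalues are below a non-explicit constant depending only on $k$. We find the span, the limiting shape and the Morse index of every set. An elliptical element whose finite-dimensional densities are locally bounded away from zero has at least as many, under a separation that also depends on its radial law, and it may have infinitely many. With no condition on the eigenvalues, we show that every cluster of a Gaussian self-consistent set has probability bounded below in terms of $k$ alone.
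\end{abstract}

\noindent{\em Key words and phrases:} elliptical distributions, functional data, $k$-means, Morse index, principal points, self-consistency.

\section{Introduction}

\subsection{Motivation}

A sample of curves is often summarized by a few representative ones. The population version of this summary is the set of $k$ principal points of Flury \cite{flury}, which minimizes the expected squared distance to the nearest point. The $k$-means algorithm, however, can stop at any self-consistent set. It is therefore useful to know all of these sets, and not only the best one.

For elliptical distributions there is a strong necessary condition: a self-consistent set spans a subspace generated by eigenfunctions of the covariance. This was proved by Tarpey, Li and Flury \cite{tlf} for random vectors, by Luschgy and Pag\`es \cite{lp} and Tarpey and Kinateder \cite{tk} for Gaussian processes, and by Bali and Boente \cite{bb} for elliptical elements of a Hilbert space. We consider the reverse question. Given such a subspace, is it spanned by a self-consistent set, and by how many?

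On the line, a normal distribution has exactly one self-consistent set of each size \cite{fleischer,kieffer}, and this also settles the Gaussian case $k=2$ in every dimension. In higher dimension uniqueness fails \cite{urschel}. Gray and Karnin \cite{gk} found multiple local optima, and Tarpey \cite{tarpey} studied several families of symmetric self-consistent patterns. The three principal points of the standard bivariate normal were identified only recently, by Gou and Long \cite{gl}. We know of no complete list of self-consistent sets for a Gaussian distribution of rank at least two and any $k\ge3$.

We give such a list for every $k$ and every rank, finite or infinite, when the eigenvalues are sufficiently separated. The sets correspond to words of length $k-1$ whose letters are eigenfunctions. A word prescribes how to cut the space into slabs along one eigenfunction, then each slab along a later one, and so on. Under separation and a positivity condition on the densities, every word is also realized for other elliptical distributions. In this regime the necessary condition above is thus sufficient in dimensions $1,\dots,k-1$, and the Gaussian distribution has the fewest self-consistent sets. Our separation constants come from compactness arguments and are not explicit.

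Section \ref{prelim} reviews the results that we use and introduces the patterns. Section \ref{main} contains the counting theorems, followed by the case $k=3$ and a discussion of the hypotheses. Proofs are given in the Appendix.

\section{Elliptical families and self-consistent patterns}\label{prelim}

\subsection{Review of some known results}

Let $V$ be an elliptical element of a separable Hilbert space $\cH$, in the sense of \cite{bb}, with $E(V)=0$ and $E\|V\|^2<\infty$. Let $\lambda_1\ge\lambda_2\ge\dots$ be the positive eigenvalues of its covariance operator $\Gamma$, indexed by $\cI=\{1,\dots,d\}$ or $\cI=\mathbb N$, and let $\phi_i$ be corresponding orthonormal eigenfunctions. For $I\subset\cI$, the closed span of $\{\phi_i:i\in I\}$ is denoted by $\cH_I$.

Any $q$ of the scores $\xi_i=\langle V,\phi_i\rangle/\sqrt{\lambda_i}$ have the same spherical joint law, which we call $\nu_q$. We assume throughout that
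\begin{itemize}
\item[\bf(A)] every $\nu_q$ has a density that is bounded away from zero on compact sets.
\end{itemize}
This holds whenever $V=ZV_1$, where $V_1$ is Gaussian and $Z$ is an independent scalar with $P(Z=0)=0$. Every elliptical element of infinite rank with no atom at zero has this form \cite{bst}.

\begin{definition}
The domain of attraction ${\cal D}_j$ of $y_j$ in $\{y_1,\dots,y_k\}$ is the set of points of $\cH$ for which $y_j$ is nearest, with ties given to the lowest index. A {\em self-consistent $k$-set} is an unordered set of $k$ distinct points such that $P(V\in{\cal D}_j)>0$ and $E(V\mid V\in{\cal D}_j)=y_j$ for all $j$.
\end{definition}

Principal points are the minimizers of the distortion $D(y_1,\dots,y_k)=E\min_j\|V-y_j\|^2$. They exist and form a self-consistent $k$-set (see \cite{lp}).

\begin{theorem}\label{known}
\begin{enumerate}
\item[a)] {\rm(\cite[Lemma 3.1, Theorems 3.1 and 3.2]{bb})} The span of a self-consistent $k$-set is generated by at most $k-1$ eigenfunctions of $\Gamma$ with positive eigenvalues.
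\item[b)] {\rm(\cite{fleischer,kieffer})} For each $m\ge1$, the law $N(0,1)$ has exactly one self-consistent $m$-set, $\beta_{m,1}<\dots<\beta_{m,m}$.
\end{enumerate}
\end{theorem}

We describe points by their {\em standardized coordinates} $z_{ji}=\langle y_j,\phi_i\rangle/\sqrt{\lambda_i}$. If $I$ has $q$ elements and $y_1,\dots,y_k\in\cH_I$, we regard $z_j=(z_{ji})_{i\in I}$ as a point of $\R^q$ and put
\begin{equation}\label{G}
f_j(x)=\frac12\sum_{i\in I}\lambda_i(x_i-z_{ji})^2,\qquad C_j=\{f_j=\min_lf_l\},\qquad G=\int\min_jf_j\,d\nu_q .
\end{equation}

\begin{lemma}\label{reduce}
Let $I$ be finite. On $\cH_I^k$, the difference $D-2G$ is constant. Distinct points $y_1,\dots,y_k\in\cH_I$ are self-consistent if and only if each $z_j$ is the $\nu_q$-centroid of $C_j$.
\end{lemma}

\subsection{Words and patterns}

Let $k\ge2$ and let $w=(w_1,\dots,w_{k-1})$ be a word with letters in $\cI$. Write $L(w)$ for its set of letters. For $n\ge0$, cut the list $1,\dots,k$ between $r$ and $r+1$ whenever $w_r\le n$. The pieces are the {\em blocks of level $n$}, or $n$-blocks. The {\em children} of an $(n-1)$-block are the $n$-blocks that it contains, ordered from left to right, and they are {\em siblings} of one another. A block is always considered together with its level.

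\begin{definition}
The {\em pattern} of $w$ consists of the points $a^w_1,\dots,a^w_k$ defined as follows. If the $(n-1)$-block containing $j$ has $m$ children and $j$ lies in the $b$th one, then $a^w_{jn}=\beta_{m,b}$.
\end{definition}

Since $\beta_{1,1}=0$, the $n$th coordinate vanishes on the whole pattern exactly when $n\notin L(w)$. The points increase in the lexicographic order, and $w_r$ is the first coordinate in which $a^w_r$ and $a^w_{r+1}$ differ. The same rule attaches a {\em lexicographic word} to any set of $k$ distinct points. In particular, different words have different patterns.

We say that a $k$-set is {\em $\eta$-close} to $a^w$ if it can be numbered so that $|z_{ji}-a^w_{ji}|\le\eta$ for all $i$ and $j$. Let $\eta_k$ be half the least distance between different numbers among the $\beta_{m,b}$ with $m\le k$. If $\eta<\eta_k$, a set is $\eta$-close to at most one pattern.

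\begin{definition}
Let $0<\eps<1$. A nonempty set $I\subset\cI$ is {\em $\eps$-separated} if $\lambda_l\le\eps\lambda_i$ for all $i<l$ in $I$.
\end{definition}

\section{The number of self-consistent sets}\label{main}

We begin with a converse to Theorem \ref{known} a). Recall that there are $q!\,S(k-1,q)$ words of length $k-1$ that use all of $q$ given letters, where $S$ is the Stirling number of the second kind.

\begin{theorem}\label{lower}
Let $V$ be elliptical and satisfy {\rm(A)}, and let $1\le q\le k-1$. There is $\eps>0$, depending only on $k$ and $\nu_q$, such that for every $\eps$-separated $I$ with $q$ elements, at least $q!\,S(k-1,q)$ self-consistent $k$-sets have span equal to $\cH_I$.
\end{theorem}

Summing over subsets, the span of $d$ sufficiently separated eigenfunctions contains at least $d^{k-1}$ self-consistent $k$-sets. To prove that a Gaussian element has no others, we must exclude sets with very light clusters. This step needs no separation.

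\begin{theorem}\label{mass}
For every $k$ there is $\omega_k>0$ such that $P(V\in{\cal D}_j)\ge\omega_k$ for every Gaussian element $V$, every self-consistent $k$-set of $V$ and every $j$.
\end{theorem}

Self-consistent sets are critical points of $D$. For a set in $\cH_I$, consider the Hessians of $D$ on the spaces $\cH_J^k$, where $J\subset I$ is finite and $\cH_J$ contains the set. We call the set {\em nondegenerate in $\cH_I$} if they are all nonsingular. Its {\em index in $\cH_I$} is the supremum of their numbers of negative eigenvalues. The next theorem is our main result.

\begin{theorem}\label{exact}
For $k\ge2$ and $0<\eta<\eta_k$ there is $\eps=\eps(k,\eta)>0$ with the following property. Let $V$ be Gaussian and let $I\subset\cI$ be $\eps$-separated, finite or infinite. Then there is a bijection $w\mapsto\cW_w$ from $I^{k-1}$ onto the self-consistent $k$-sets contained in $\cH_I$, such that
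\begin{enumerate}
\item[a)] $\cW_w$ is $\eta$-close to $a^w$ and its span is $\cH_{L(w)}$;
\item[b)] $\cW_w$ is nondegenerate in $\cH_I$, with index $\sum_{r=1}^{k-1}\#\{i\in I:i<w_r\}$.
\end{enumerate}
\end{theorem}

The constant does not depend on the size of $I$ or on the eigenvalues outside $I$. The theorem therefore applies to sufficiently sparse families of eigenfunctions of any Gaussian element of infinite rank, such as Brownian motion. When the whole spectrum is separated, it describes all self-consistent $k$-sets. Put $\eps_k=\eps(k,\eta_k/2)$.

\begin{corollary}\label{cor}
Let $V$ be Gaussian, with $\lambda_{i+1}\le\eps_k\lambda_i$ for all consecutive positive eigenvalues.
\begin{enumerate}
\item[a)] If $\Gamma$ has finite rank $d$, then $V$ has exactly $d^{k-1}$ self-consistent $k$-sets.
\item[b)] If $\Gamma$ has infinite rank, then for each $m\ge0$ exactly $\binom{m+k-2}{k-2}$ of them have index $m$.
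\item[c)] Exactly one self-consistent $k$-set is a local minimum of $D$. It is the set of principal points, $\{\sqrt{\lambda_1}\,\beta_{k,j}\,\phi_1:1\le j\le k\}$.
\end{enumerate}
\end{corollary}

For instance, the process with covariance $\exp\{-(s-t)^2/(2\ell^2)\}$, viewed in $L^2$ of a normal weight, has geometric eigenvalues whose ratio tends to zero as $\ell\to\infty$ \cite[Section 4.3.1]{rw}. The corollary covers it for $\ell$ large in terms of $k$.

The sets of $k$ points in $\R^d$ with lexicographic word $w$ form a Fox--Neuwirth cell, of codimension $\sum_r(w_r-1)$; see \cite{fn} and \cite[Theorem 2.2]{gs}, from which we borrow the combinatorics of blocks. Theorem \ref{exact} thus gives one critical point for each cell, with index equal to its codimension.

The appearance of successive cuts has a precedent in optimal transport. Carlier, Galichon and Santambrogio \cite{cgs} showed that optimal maps for increasingly anisotropic quadratic costs converge to the Knothe map. That result concerns minimizers, whereas all but one of the sets in Corollary \ref{cor} are saddle points.

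\subsection{The case $k=3$ and the role of the hypotheses}

Under the hypothesis of Corollary \ref{cor}, the self-consistent triples are as follows. The word $(i,i)$ gives the collinear set $\{0,\pm\sqrt{\lambda_i}\,\beta_{3,3}\,\phi_i\}$. For $i<l$, the word $(i,l)$ gives a triangle in the plane of $\phi_i$ and $\phi_l$ whose standardized coordinates are close to
$$(-\beta,0),\quad(\beta,-\beta),\quad(\beta,\beta),\qquad\text{where }\beta=\sqrt{2/\pi}.$$
The word $(l,i)$ gives its mirror image, and both triangles have index $i+l-2$. In rank $d$ there are $d$ collinear sets, $d(d-1)$ triangles and nothing else.

Some separation is needed, since a repeated eigenvalue produces a continuum of self-consistent sets by rotation. Moreover, $\eps_k=O(k^{-2})$. Indeed, compared with the collinear set of Corollary \ref{cor} c), a grid of $\lfloor k/2\rfloor\times2$ points in the plane of $\phi_1$ and $\phi_2$ gains $2\lambda_2/\pi$ in distortion and loses only $O(\lambda_1k^{-2})$. We do not know whether $k^{-2}$ is the correct order.

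Finally, Theorems \ref{mass} and \ref{exact} do not extend to all elliptical families.

\begin{theorem}\label{infinite}
There is a positive random variable $Z$, with all moments finite, such that the following holds for every centred Gaussian element $V_1$ independent of $Z$. Each axis $\cH_{\{i\}}$ contains infinitely many self-consistent pairs of $V=ZV_1$, and these pairs have clusters of arbitrarily small probability.
\end{theorem}

\appendix
\numberwithin{equation}{section}
\section{Appendix}

\pf{Proof of Lemma \ref{reduce}} Let $P_I$ be the projection onto $\cH_I$ and $\xi=(\xi_i)_{i\in I}$. Then $\|V-y_j\|^2=2f_j(\xi)+\|V-P_IV\|^2$. This gives the first claim and shows that $\{V\in{\cal D}_j\}=\{\xi\in C_j\}$ up to a null set. Changing the signs of all scores outside $I$ preserves the law of $V$. Hence $E(V-P_IV\mid\xi)=0$, and the second claim follows. \qed

\medskip
From now on we work with (\ref{G}), renumber $I$ as $\{1,\dots,q\}$ and write $\nu=\nu_q$. We put $\delta=\max_i\lambda_{i+1}/\lambda_i$, with $\delta=0$ if $q=1$. Limits as $\delta\to0$ are taken along arbitrary sequences of weights, with $k$, $q$ and $\nu$ fixed. A superscript $\delta$ marks dependence on the term of the sequence. The standard normal law on $\R^q$ is $\gamma$, and the $N(0,1)$ density is $\varphi$.

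A dot denotes differentiation along a straight line in $(z_1,\dots,z_k)$. Where the $z_j$ are distinct, $G$ is of class $C^1$ and $\dot G=\sum_j\int_{C_j}\dot f_j\,d\nu$. By (A), the self-consistent sets are exactly the critical points of $G$ with distinct $z_j$.

Call a finite measure {\em regular} if it has a continuous positive density $\rho$ bounded by the density of $\gamma$. For such a measure, $G$ is of class $C^2$ where the $z_j$ are distinct, and
\begin{equation}\label{hess}
\ddot G=\sum_j\int_{C_j}\ddot f_j\,\rho\,dx-\sum_{j<l}\int_{C_j\cap C_l}\frac{(\dot f_j-\dot f_l)^2}{|\nabla(f_j-f_l)|}\,\rho\,dS .
\end{equation}
This is the usual second variation of the $k$-means criterion (cf.\ \cite[Lemma C]{pollard}). It results from differentiating $\dot G$, since the face $C_j\cap C_l$ moves out of $C_j$ with normal velocity $-(\dot f_j-\dot f_l)/|\nabla(f_j-f_l)|$.

\medskip
The proof of Theorem \ref{lower} needs coordinates adapted to a word, and three lemmas. Fix $w\in\{1,\dots,q\}^{k-1}$ and let $B_n(j)$ be the $n$-block containing $j$. To each $n$-block $B$, $1\le n\le q$, attach a {\em height} $t_B\in\R$ and a {\em tilt} $\tau_B\in\R^{n-1}$, with $\tau_B=0$ when $B$ is a first child. Let $\theta_n=(t_n,\tau_n)$ collect the parameters of level $n$, and let $\theta=(\theta_1,\dots,\theta_q)$. Set
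\begin{equation}\label{coord}
z_{ji}=t_{B_i(j)}+s_{ji},\qquad s_{ji}=\sum_{n>i}\frac{\lambda_n}{\lambda_i}\,\tau_{B_n(j),i}.
\end{equation}
The map $\theta\mapsto z$ is a linear bijection. Indeed, for fixed $i$, each of $z_{1i},\dots,z_{ki}$ in turn involves exactly one new parameter. It is $t_{B_i(j)}$ if $j=1$ or $w_{j-1}\le i$, and it is $\tau_{B_n(j),i}$ if $w_{j-1}=n>i$.

For an $n$-block $B$, let $c_B\in\R^n$ list the heights of its ancestors and of $B$ itself. If $A$ is the parent of $B$ and $x'=(x_1,\dots,x_{n-1})$, define
$$g_B(x)=\tfrac12(x_n-t_B)^2-\langle\tau_B,x'-c_A\rangle .$$
Expanding the squares gives
\begin{equation}\label{expand}
f_j=\sum_{n=1}^q\lambda_n\,g_{B_n(j)}+R_j,\qquad R_j=\frac12\sum_i\lambda_is_{ji}^2 .
\end{equation}

Let $\Theta$ be the open convex set of parameters for which the heights of siblings are strictly increasing. For $\theta\in\Theta$, assign the region $\R^q$ to the $0$-block. For children $B\ne B'$ of $A$, define recursively
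\begin{align*}
S_B&=\{x\in S_A:\ g_B(x)<g_{B''}(x)\text{ for all other children }B''\},\\
\Sigma_{BB'}&=\{x\in S_A:\ g_B(x)=g_{B'}(x)\le g_{B''}(x)\text{ for all children }B''\}.
\end{align*}
The tilts disappear from $g_B$ where $x'=c_A$. By induction on $n$, this gives two properties.
\begin{itemize}
\item[(P1)] $S_B$ is open and contains every point whose first $n$ coordinates are $c_B$.
\item[(P2)] Let $B,B'$ be consecutive siblings. Any point whose first $n$ coordinates are $(c_A,(t_B+t_{B'})/2)$ has a neighbourhood in $S_A$ on which $g_B$ and $g_{B'}$ are smaller than the functions of the other siblings. Thus $\Sigma_{BB'}$ contains an open piece of a hyperplane transversal to the $n$th axis.
\end{itemize}
The limiting criterion at level $n$ is
$$G_n(\theta_1,\dots,\theta_n)=\sum_{A}\int_{S_A}\min_{B\text{ child of }A}g_B\,d\nu,$$
where $A$ runs over the $(n-1)$-blocks.

\begin{lemma}\label{limit}
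Let $\delta\to0$ and $\theta^\delta\to\theta\in\Theta$. Then the $z_j$ are eventually distinct, and the following limits hold.
\begin{enumerate}
\item[a)] The indicator of $\bigcup_{j\in B}C_j$ tends almost everywhere to that of $S_B$, and $\lambda_n^{-1}\nabla_{\theta_n}G(\theta^\delta)\to\nabla_{\theta_n}G_n(\theta)$.
\item[b)] If $\nu$ is regular, the scaled Hessian with blocks $(\lambda_n\lambda_{n'})^{-1/2}\nabla_{\theta_n}\nabla_{\theta_{n'}}G(\theta^\delta)$ tends to the direct sum of the forms
\begin{equation}\label{Q}
Q_n=\sum_B\nu(S_B)\,\dot t_B^2-\sum_{B<B'}\frac1{t_{B'}-t_B}\int_{\Sigma_{BB'}}(\dot g_B-\dot g_{B'})^2\rho\,d\hat x .
\end{equation}
The sums run over $n$-blocks and pairs of siblings of level $n$, $\hat x$ is $x$ without its $n$th coordinate, and $\dot g_B=-\dot t_B(x_n-t_B)-\langle\dot\tau_B,x'-c_A\rangle$.
\end{enumerate}
\end{lemma}

\pf{Proof} a) For $j\ne l$, let $m$ be the first level at which they lie in different blocks. We have $s_{ji}=O(\delta)$ and $\lambda_i(s_{ji}-s_{li})=O(\lambda_m)$, so $R_j-R_l=O(\delta\lambda_m)$. By (\ref{expand}),
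\begin{equation}\label{bis}
(f_j-f_l)/\lambda_m\longrightarrow g_{B_m(j)}-g_{B_m(l)}
\end{equation}
as affine functions of $x$. The limit has nonzero slope in $x_m$, so $z_j\ne z_l$ eventually. For $x$ outside finitely many hyperplanes, (\ref{bis}) shows that the index minimizing $f_j(x)$ is eventually the one obtained by choosing, at each level, the child with the least $g_B(x)$. This proves the convergence of the indicators.

Consider the parameter attached to an $n$-block $B$ and a coordinate $i\le n$, meaning $t_B$ if $i=n$ and $\tau_{B,i}$ otherwise. The derivative of $f_j$ with respect to it is
\begin{equation}\label{fdot}
\dot f_j=-\lambda_n(x_i-z_{ji})\,{\bf 1}_{\{j\in B\}} .
\end{equation}
Hence $\dot G/\lambda_n\to-\int_{S_B}(x_i-c_{B,i})\,d\nu$, which is the corresponding derivative of $G_n$.

b) Take two parameters, with levels $n,n'$ and coordinates $i,i'$, and polarize (\ref{hess}). The mixed derivative of $f_j$ is $\lambda_n\lambda_{n'}/\lambda_i$ if $i=i'$ and $j$ lies in both blocks, and is zero otherwise. After scaling, it tends to zero unless $i=i'=n=n'$. This yields the first sum in (\ref{Q}).

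Now consider the face between $j$ and $l$, with $m$ as above. By (\ref{bis}), $|\nabla(f_j-f_l)|/\lambda_m$ stays away from zero. We claim that
$$|\dot f_j-\dot f_l|\le C\min(\lambda_n,\lambda_m)(1+|x|).$$
For $n\ge m$ this is immediate from (\ref{fdot}). For $n<m$, either both or neither of $j,l$ lie in $B$, and $\lambda_n|z_{ji}-z_{li}|=O(\lambda_n\lambda_m/\lambda_i)=O(\lambda_m)$. The integrals of $(1+|x|)^2\rho$ over hyperplanes are uniformly bounded. So the scaled contribution of the face is at most
$$C\,\frac{\min(\lambda_n,\lambda_m)}{\sqrt{\lambda_n\lambda_m}}\;\frac{\min(\lambda_{n'},\lambda_m)}{\sqrt{\lambda_{n'}\lambda_m}},$$
which tends to zero unless $n=n'=m$.

It remains to add the faces with $j\in B$ and $l\in B'$, where $B<B'$ are siblings of level $n$. These faces overlap only in sets of surface measure zero. By (\ref{bis}), each line parallel to the $n$th axis contains exactly one point where $\min_{j\in B}f_j=\min_{l\in B'}f_l$. This point tends to the point $x^*$ of the line where $g_B=g_{B'}$.

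For almost every line, $x^*$ avoids the hyperplanes between siblings of levels below $n$, and also the hyperplanes $\{g_B=g_{B''}\}$ for the other siblings $B''$. By (\ref{bis}) again, the point then eventually belongs to one of our faces if $x^*\in\Sigma_{BB'}$, and to none otherwise. On these faces $dS/|\nabla(f_j-f_l)|=d\hat x/|\partial_n(f_j-f_l)|$. Moreover $|\partial_n(f_j-f_l)|/\lambda_n\to t_{B'}-t_B$ and $(\dot f_j-\dot f_l)/\lambda_n\to\dot g_B-\dot g_{B'}$. Dominated convergence gives the second sum in (\ref{Q}). \qed

\medskip
The scaled gradients in a) are bounded on compact subsets of $\Theta$, so we may integrate them along segments. If $\theta^\delta\to\theta$ and $\tilde\theta^\delta\to\tilde\theta$ in $\Theta$, and $\theta^\delta$ and $\tilde\theta^\delta$ differ only at level $n$, we obtain
\begin{equation}\label{diff}
\bigl(G(\theta^\delta)-G(\tilde\theta^\delta)\bigr)/\lambda_n\longrightarrow G_n(\theta)-G_n(\tilde\theta).
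\end{equation}

\begin{lemma}\label{concave}
\begin{enumerate}
\item[a)] Let $K\subset\Theta$ be compact and convex. For small $\delta$, $G$ is strictly concave on $K$ as a function of all the tilts, the heights being fixed.
\item[b)] On $\Theta$, the function $G_n$ is strictly concave in $\tau_n$.
\end{enumerate}
\end{lemma}

\pf{Proof} a) By (A), $\nu$ is the sum of a regular measure and a nonnegative measure. Put $N(\tau)=\sum_n\lambda_n|\tau_n|^2$.

For the regular part, $Q_n$ is negative definite on $\{\dot t=0\}$. Indeed, if it vanishes, (P2) forces $\dot\tau_B=\dot\tau_{B'}$ for consecutive siblings, and $\dot\tau_B=0$ for first children. By Lemma \ref{limit} b) and compactness, there is $\kappa>0$ such that the Hessian of this part in the tilts is at most $-\kappa N(\dot\tau)$ on $K$, for all small $\delta$.

For the other part, (\ref{expand}) shows that $\min_jf_j-\sum_lR_l$ is a minimum of concave functions of $\tau$. The quadratic form $\sum_lR_l$ is at most $C\delta N(\tau)$. This part is therefore concave up to a quadratic form that the regular part absorbs when $\delta$ is small.

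b) The integrand is concave in $\tau_n$. Consider $\tau_n\pm v$ with $v\ne0$. Some consecutive siblings have $v_B\ne v_{B'}$. By (P2), the set $\Sigma_{BB'}$ defined by $\tau_n$ contains a point with $\langle v_B-v_{B'},x'-c_A\rangle\ne0$. At that point, and hence near it, the integrand at $\tau_n$ strictly exceeds the average of its values at $\tau_n\pm v$. \qed

\medskip
The next lemma solves the limiting problems one level at a time. The tilts act as multipliers for the constraint that siblings have the same mean in the earlier coordinates, much as in vector quantile regression \cite{ccg}. We write $\theta_{<n}$ and $\theta_{\le n}$ for the initial parts of $\theta$, and let $M_0$ consist of the empty tuple.

\begin{lemma}\label{minimax}
For $n=1,\dots,q$ there are a nonempty compact set $M_n$ of values of $\theta_{\le n}$, a compact convex set $T_n$ of values of $t_n$, and a closed ball $U_n$ of values of $\tau_n$, with the following properties. Heights of siblings increase strictly on $M_n$ and on $T_n$. Suppose that $\theta_{<n}\in M_{n-1}$, that $t_n$ minimizes $t\mapsto\max_{\tau\in U_n}G_n(\theta_{<n},t,\tau)$ on $T_n$, and that $\tau_n$ attains the maximum at $t_n$. Then $\theta_n$ is interior to $T_n\times U_n$ and $\theta_{\le n}\in M_n$.
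\end{lemma}

\pf{Proof} We use induction on $n$. We also prove that, on $M_n$, the vector $c_B$ is the mean of $(x_1,\dots,x_n)$ over $S_B$ for every $n$-block $B$.

Let $\zeta\in M_{n-1}$. The terms of $G_n(\zeta,\cdot)$ involve separate variables, so fix one $(n-1)$-block $A$. For any $m\ge1$ and $t\in\R^m$, put
$$h_m(\zeta,t)=\sup_{v_1,\dots,v_m\in\R^{n-1}}\int_{S_A}\min_{b\le m}\Bigl[\tfrac12(x_n-t_b)^2-\langle v_b,x'-c_A\rangle\Bigr]d\nu,\qquad e_m(\zeta)=\inf_th_m(\zeta,t),$$
and let $e_0=\infty$. Since $c_A$ is the mean of $x'$ over $S_A$, adding the same vector to all the $v_b$ leaves the integral unchanged. We may thus take $v_1=0$, which makes $\max_b\langle v_b,x'-c_A\rangle$ nonnegative. By (P1) and compactness, $S_A$ contains a ball of fixed radius centred at a point with $x'=c_A$. The integral is therefore at most $C-\kappa\max_b|v_b|$ with $\kappa>0$, uniformly in $\zeta$ and in bounded $t$. Hence the supremum is attained, the maximizers are locally bounded, and $h_m$ is continuous.

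We show by induction on $m$ that $e_0>e_1>\dots>e_m$ at every $\zeta$. This is clear for $m=1$; assume it for $m$. We first observe the following.
\begin{itemize}
\item[$(*)$] Suppose that $\zeta^\ell\to\zeta$ and that $t^\ell$ converges in $[-\infty,\infty]^m$ to a point with an infinite coordinate or two equal coordinates. Then $\liminf h_m(\zeta^\ell,t^\ell)\ge e_{m-1}(\zeta)>e_m(\zeta)$.
\end{itemize}
To see this, let $t^*$ list the $m'<m$ distinct finite limits. If $t^\ell_b$ has a finite limit, let $v_b$ be the vector assigned to that limit by a maximizer in $h_{m'}(\zeta,t^*)$. Otherwise let $v_b=0$. Fatou's lemma gives the lower bound $e_{m'}(\zeta)\ge e_{m-1}(\zeta)$.

By $(*)$, the infimum $e_m(\zeta)$ is attained, and only at points $t$ with distinct coordinates. At such a point the maximizer with $v_1=0$ is unique, by the argument of Lemma \ref{concave} b). We use Danskin's theorem \cite{danskin}: the maximum of a $C^1$ function over a compact set of auxiliary variables is differentiable wherever the maximizer is unique, and its gradient is the partial gradient at that maximizer. It follows that all partial derivatives of the integral vanish at $(t,v)$. In other words, $(x',x_n)$ has mean $(c_A,t_b)$ on the part $S_b$ of $S_A$ where the $b$th bracket is least.

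On $S_1$, the coordinate $x_n$ is not an affine function of $x'$. So there is a function $\chi$ on $S_1$, with $|\chi|\le1$, such that $\int\chi\,d\nu=0$, $\int\chi\,x'\,d\nu=0$ and $\alpha=\int\chi\,x_n\,d\nu>0$. Replace $t_1$ by the two heights $t_1\pm\sigma$, and take any $m+1$ vectors $v_b$. On $S_b$ with $b\ge2$, bound the minimum by the bracket with height $t_b$. On $S_1$, bound it by the average of the two new brackets with weights $(1\pm\chi)/2$. All terms containing the $v_b$ integrate to zero. Hence, for small $\sigma>0$,
$$e_{m+1}\le e_m-\sigma\alpha+\tfrac12\sigma^2\nu(S_1)<e_m .$$
This completes the induction on $m$.

Let $M_n$ consist of all $(\zeta,t_n,\tau_n)$ with $\zeta\in M_{n-1}$ such that, for every $A$, the heights of its $m$ children form an increasing minimizer of $h_m(\zeta,\cdot)$ and their tilts form the corresponding maximizer. This set is nonempty and has the stated property of the means. Since $e_m$ is upper semicontinuous, $(*)$, the continuity of $h_m$ and the bound on the maximizers show that $M_n$ is compact.

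Choose a compact convex set $T_n$ of strictly increasing heights that contains in its interior all $t_n$ occurring in $M_n$. Then choose $U_n$ to contain in its interior all maximizers of $G_n(\zeta,t_n,\cdot)$ with $(\zeta,t_n)\in M_{n-1}\times T_n$. For $\zeta\in M_{n-1}$, the restricted and unrestricted problems have the same solutions with increasing heights, as required. \qed

\pf{Proof of Theorem \ref{lower}} Fix any word $w$, and let $T=\prod T_n$ and $U=\prod U_n$. By Lemma \ref{concave} a), for small $\delta$ and every $t\in T$, the function $G(t,\cdot)$ has a unique maximizer $\tau^\delta(t)$ on $U$. Let $t^\delta$ minimize $\widehat G(t)=G(t,\tau^\delta(t))$ on $T$.

Suppose that $u^\delta\to u$ in $T$ and $\tau^\delta(u^\delta)\to v$. By (\ref{diff}), each $v_n$ maximizes $G_n$ over $U_n$ when the other arguments are held at $(u,v)$. By Lemma \ref{concave} b) and induction, $v_n$ is determined by $u_1,\dots,u_n$.

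Now let $(t^\delta,\tau^\delta(t^\delta))\to\theta=(t,\tau)$ along a sequence. Fix $n$ and $u_n\in T_n$, and let $u^\delta$ be $t^\delta$ with its $n$th level replaced by $u_n$. Along a subsequence $\tau^\delta(u^\delta)\to v$, and $v_{<n}=\tau_{<n}$ by the preceding paragraph. Let $\tilde\tau^\delta$ be $\tau^\delta(u^\delta)$ with its $n$th level replaced by $\tau_n$. Then
$$G(t^\delta,\tilde\tau^\delta)\le\widehat G(t^\delta)\le\widehat G(u^\delta)=G(u^\delta,\tau^\delta(u^\delta)).$$
The arguments at the two ends differ only at level $n$, so (\ref{diff}) gives
$$\max_{U_n}G_n(\theta_{<n},t_n,\cdot)=G_n(\theta_{<n},t_n,\tau_n)\le G_n(\theta_{<n},u_n,v_n)=\max_{U_n}G_n(\theta_{<n},u_n,\cdot).$$
Applying Lemma \ref{minimax} for $n=1,\dots,q$, we find that $\theta$ belongs to $M_q$ and is interior to $T\times U$.

Thus $(t^\delta,\tau^\delta(t^\delta))$ is interior for all small $\delta$. By Danskin's theorem it is a critical point of $G$, and so it defines a self-consistent $k$-set. By (\ref{coord}), these sets accumulate only at configurations $z_{ji}=t_{B_i(j)}$ with $\theta\in M_q$. Those configurations form a compact family, and each has lexicographic word $w$. Different words therefore give different sets when $\delta$ is small.

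Finally, suppose that $w$ uses all $q$ letters. For small $\delta$, no coordinate is constant on the corresponding set. The eigenvalues indexed by $I$ are distinct, so by Theorem \ref{known} a) its span is $\cH_J$ for some $J\subset I$. Hence $J=I$. \qed

\pf{Proof of Theorem \ref{mass}} By Theorem \ref{known} a), we may choose the eigenfunctions so that the set lies in some $\cH_I$ with $q\le k-1$. It suffices to treat (\ref{G}) for fixed $q$, with $\nu=\gamma$ and arbitrary positive weights.

Let $p_j=\gamma(C_j)$. Jensen's inequality gives $e^{|z_j|^2}\le p_j^{-1}\int e^{\langle z_j,x\rangle}d\gamma$, that is,
\begin{equation}\label{far}
p_j\le e^{-|z_j|^2/2}.
\end{equation}
Let $H_{jl}$ be the signed Euclidean distance to the hyperplane $\{f_j=f_l\}$, taken positive at $z_j$. Since $\gamma(0\le H_{jl}\le p_j)\le p_j/2$, the mean of $H_{jl}$ over $C_j$ is at least $p_j/2$. The same argument applies to $C_l$. The hyperplane contains $(z_j+z_l)/2$, and therefore
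\begin{equation}\label{gap}
H_{jl}(z_j)=-H_{jl}(z_l)\ge\max(p_j,p_l)/2 .
\end{equation}

Suppose that the theorem fails. Then there is a sequence of self-consistent sets along which all the $p_j$ converge and some limit is zero. Call an index {\em light} if its limit is zero, and {\em heavy} otherwise. In each set, let $j$ be the light index with the largest $p_j$.

By (\ref{far}) and (\ref{gap}), there are constants $r,R>0$ such that $|z_l|\le R$ and $H_{jl}(z_j)\ge r$ for all heavy $l$. Also $H_{jl}(0)\ge-H_{jl}(z_j)-R$. For a fixed small $\sigma\in(0,1/2)$ it follows that
$$H_{jl}\bigl((1-\sigma)z_j\bigr)\ge(1-2\sigma)r-\sigma R\ge r/2 .$$
So the open ball of radius $r/2$ about $(1-\sigma)z_j$ meets no heavy cell, and its measure is at most $kp_j$.

If $O$ is a ball centred at the origin, symmetry gives $\gamma(a+O)\ge e^{-|a|^2/2}\gamma(O)$. Together with (\ref{far}), this yields
$$kp_j\ge p_j^{(1-\sigma)^2}\,\gamma(|x|<r/2),$$
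which is impossible as $p_j\to0$. \qed

\medskip
One more lemma is needed for Theorem \ref{exact}. Let $\theta^w\in\Theta$ be the parameter with zero tilts and heights $t_{B_n(j)}=a^w_{jn}$.

\begin{lemma}\label{rigid}
Let $\nu=\gamma$. Every sequence of self-consistent $k$-sets with $\delta\to0$ has a subsequence which, for some word $w$ and a suitable numbering, converges to $\theta^w$ in the coordinates {\rm(\ref{coord})}.
\end{lemma}

\pf{Proof} By Theorem \ref{mass}, (\ref{far}) and (\ref{gap}), the $z_j$ are bounded and at least $\omega_k$ apart. Pass to a subsequence along which they converge. Number the limits in increasing lexicographic order, and let $w$ be their lexicographic word.

We first bound the tilts. Let $\Lambda=\mathrm{diag}(\lambda_i)$ and $\Delta=z_{r+1}-z_r$. The hyperplane $\{f_r=f_{r+1}\}$ has normal $\Lambda\Delta$, so (\ref{gap}) gives
$$\omega_k|\Lambda\Delta|\le\sum_i\lambda_i\Delta_i^2 .$$
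The terms with $i<w_r$ are $o(|\Lambda\Delta|)$, because $\Delta_i\to0$. The others are $O(\lambda_{w_r})$. Hence $|\Lambda\Delta|=O(\lambda_{w_r})$.

Let $j$ be the first element of an $n$-block $B$, and $j_0$ the first element of its parent. By (\ref{coord}), $t_B=z_{jn}$ and $\lambda_n\tau_{B,i}=\lambda_i(z_{ji}-z_{j_0i})$. As $w_r\ge n$ for $j_0\le r<j$, the tilts are bounded. Along a further subsequence the parameters converge to some $\theta$, which lies in $\Theta$ by the choice of $w$. Self-consistency and Lemma \ref{limit} a) show that $c_B$ is the mean of $(x_1,\dots,x_n)$ over $S_B$, for every $n$-block $B$.

We now prove by induction on $n$ that $\theta_n=\theta^w_n$ and that each region of level $n$ is a product of $n$ intervals with $\R^{q-n}$. Let $A$ be an $(n-1)$-block. The function $\psi=x_n^2/2-\min_Bg_B$, where $B$ runs over the children of $A$, is a maximum of affine functions. For $i<n$,
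$$\int_{S_A}(x_i-c_{A,i})\,\partial_i\psi\,d\gamma=\sum_B\tau_{B,i}\int_{S_B}(x_i-c_{A,i})\,d\gamma=0 .$$
Since $S_A$ is a product, $x_i$ has conditional mean $c_{A,i}$ on every section of $S_A$ parallel to the $i$th axis. On such a section $\partial_i\psi$ is nondecreasing. The integral over the section is therefore nonnegative, and it is positive unless $\partial_i\psi$ is constant there. If consecutive siblings had $\tau_{B,i}\ne\tau_{B',i}$, then by (P2) $\partial_i\psi$ would jump inside an open set of these sections, a contradiction.

So all children of $A$ have zero tilt. Each $S_B$ is then obtained from $S_A$ by restricting $x_n$ to the interval on which $t_B$ is the nearest height. By independence of the coordinates, these heights are self-consistent for $N(0,1)$, and Theorem \ref{known} b) identifies them. \qed

\pf{Proof of Theorem \ref{exact}} We first take $I=\{1,\dots,q\}$ with $q\le k$, and compute (\ref{Q}) at $\theta^w$.

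Let $A$ be an $(n-1)$-block with $m$ children, of heights $\beta_b=\beta_{m,b}$. Put $\Delta_b=\beta_{b+1}-\beta_b$ and $u_b=(\beta_b+\beta_{b+1})/2$, with $u_0=-\infty$ and $u_m=\infty$, and let $\pi_b=\int_{u_{b-1}}^{u_b}\varphi$. Only consecutive children share a wall. On the wall $x_n=u_b$,
$$\dot g_b-\dot g_{b+1}=-\tfrac12\Delta_b(\dot t_b+\dot t_{b+1})+\langle\dot\tau_{b+1}-\dot\tau_b,x'-c_A\rangle .$$
On $S_A$, the coordinates of $x'-c_A$ are independent and centred, with variances $\sigma_i^2>0$. The contribution of $A$ to $Q_n$ is thus $\gamma(S_A)$ times
$$\Bigl[\sum_{b=1}^m\pi_b\dot t_b^2-\sum_{b=1}^{m-1}\frac{\Delta_b\varphi(u_b)}4(\dot t_b+\dot t_{b+1})^2\Bigr]-\sum_{b=1}^{m-1}\frac{\varphi(u_b)}{\Delta_b}\sum_{i<n}\sigma_i^2(\dot\tau_{b+1,i}-\dot\tau_{b,i})^2 .$$

The bracket is the Hessian of the one-dimensional problem, whose positivity goes back to \cite{fleischer}. To check it, use $(a+b)^2\le2a^2+2b^2$. The resulting coefficient of $\dot t_b^2$ is
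$$\pi_b-(u_b-\beta_b)\varphi(u_b)-(\beta_b-u_{b-1})\varphi(u_{b-1})=\int_{u_{b-1}}^{u_b}(x-\beta_b)\,x\,\varphi\,dx=\int_{u_{b-1}}^{u_b}(x-\beta_b)^2\varphi\,dx>0,$$
by integration by parts and self-consistency. The remaining term is negative definite in the $(m-1)(n-1)$ free tilts. The numbers $m-1$, summed over the $(n-1)$-blocks, give $\#\{r:w_r=n\}$. Hence $\bigoplus_nQ_n$ is nonsingular, with index $\sum_r(w_r-1)$.

Lemmas \ref{rigid} and \ref{limit} b) now show that, for small $\delta$, every self-consistent $k$-set is $\eta$-close to a pattern $a^w$ and has a nonsingular Hessian of index $\sum_r(w_r-1)$. Every word occurs. Indeed, the sets constructed in the proof of Theorem \ref{lower} accumulate only at configurations with lexicographic word $w$, so by Lemma \ref{rigid} they converge to $a^w$.

Suppose that, along a sequence with $\delta\to0$, two different self-consistent sets are $\eta$-close to the same $a^w$. By Lemma \ref{rigid}, we may assume that both parameters tend to $\theta^w$. The gradient of $G$ vanishes at both, so the average of the scaled Hessian over the segment joining them is singular. But Lemma \ref{limit} b) applies to every sequence tending to $\theta^w$, so this average converges to the nonsingular form $\bigoplus_nQ_n$. This contradiction proves uniqueness. We choose $\eps<1$ so that all these conclusions hold when $\delta\le\eps$, for each $q\le k$.

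Now let $I$ be any $\eps$-separated set. For $w\in I^{k-1}$, let $\cW_w$ be the unique self-consistent $k$-set in $\cH_{L(w)}$ that is $\eta$-close to $a^w$. By uniqueness, it is also the only such set in $\cH_J$ whenever $L(w)\subset J\subset I$ and $\#J\le k$. By Theorem \ref{known} a), every self-consistent $k$-set in $\cH_I$ spans some $\cH_J$ with $J\subset I$ and $\#J\le k-1$. It is therefore one of the $\cW_w$. Since $\eta<\eta_k$, different words give different sets, and no coordinate in $L(w)$ vanishes on all of $\cW_w$. This proves the bijection and a).

For b), let $L(w)\subset J\subset I$ with $J$ finite. If $i\in J\setminus L(w)$, reflecting the $i$th coordinate of all the points preserves $D$ and fixes each point of $\cW_w$. So the Hessian on $\cH_J^k$ is the direct sum of its restrictions to $\cH_{L(w)}^k$ and to the spaces $\cH_{\{i\}}^k$. The first part of the proof applies to both $L(w)$ and $L(w)\cup\{i\}$. Comparing the two, the summand for $i$ is nonsingular with index $\#\{r:w_r>i\}$. Adding the indices gives b). \qed

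\pf{Proof of Corollary \ref{cor}} All self-consistent sets lie in $\cH_{\cI}$, so Theorem \ref{exact} with $I=\cI$ lists them. Part a) counts words, and b) counts the solutions of $\sum_r(w_r-1)=m$. A set of positive index is not a local minimum, and only $w=(1,\dots,1)$ has index zero. Principal points exist and are self-consistent, so they form this set. It lies in $\cH_{\{1\}}$ and is given by Theorem \ref{known} b). \qed

\pf{Proof of Theorem \ref{infinite}} Let $Z$ take the value $\sigma_n=2^{n^2}$ with probability $\pi_n$ proportional to $2^{-n^3}$, for $n\ge1$. All its moments are finite. Each score of $V$ is a constant multiple of a variable distributed as $X=ZN$, with $N$ standard normal and independent of $Z$. By Lemma \ref{reduce}, each zero of the continuous function
$$F(s)=E(X\mid X\le s)+E(X\mid X>s)-2s$$
gives a self-consistent pair on each axis, with a cluster of probability $P(X>s)$. It suffices to show that $F$ takes both signs at arbitrarily large $s$.

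Take $s_n=n^2\sigma_{n-1}$, so that $s_n/\sigma_n\to0$. For large $n$,
$$P(X>s_n)\le e^{-n^4/2}+\sum_{l\ge n}\pi_l\le2\pi_n,\qquad E(X;X>s_n)\ge\pi_n\sigma_n\varphi(s_n/\sigma_n).$$
Hence $E(X\mid X>s_n)/s_n\to\infty$. Since $E(X\mid X\le s_n)\to0$, we get $F(s_n)>0$ for large $n$.

Suppose that $F(s)\ge0$ for all large $s$. Then $E(X\mid X>s)\ge2s$, so $\Psi(s)=E(X-s)_+$ satisfies $\Psi(s)\ge-s\Psi'(s)$. Thus $s\Psi(s)$ is positive and eventually nondecreasing. This contradicts $\int_0^\infty\Psi=E(X_+^2)/2<\infty$. \qed

\end{document}
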